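\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}

\title{A Short Proof that Courtesy Is Rational}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Danassis and Faltings that, under an access quota, backing off with constant probability is an $\epsilon$-subgame-perfect equilibrium of the discounted repeated allocation game. We give a self-contained proof of about one page. It replaces the hitting-time analysis behind the original by a single integer score, which never falls and, until the agents have coordinated, can always rise within three episodes. The proof applies after every history, and bounds the gain from deviating independently of the discount factor. A separate argument, which the equilibrium theorem does not need, recovers and sharpens the original bound on the rate of convergence.
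\end{abstract}

\section{Introduction}

Agents that share indivisible resources have to learn to stay out of each other's way. Wireless devices, for example, must spread their transmissions over channels and time slots, often with no feedback other than whether a channel was busy. A natural convention is \emph{courtesy}: after a collision, give way with some fixed probability. On its own, this convention rewards an agent who never gives way. Danassis and Faltings \cite{DF} showed that a quota on successful accesses removes the problem. In their framework, CA\textsuperscript{3}NONY, courtesy is an approximate subgame-perfect equilibrium once the agents are patient enough \cite[Th.~3.3]{DF}.

The reason is that the quota limits every agent to one success per period, and that courteous agents eventually obtain exactly that. All the difficulty lies in the word `eventually'. The original proof draws it from a polynomial bound on the convergence time, which rests on a series of Markov chain estimates. Yet the equilibrium only needs the expected convergence time to be finite, uniformly over histories. This can be seen by looking at one place: the first time-step of the period at which some resource is wasted.

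In this paper we carry out that argument. Our contributions are:
\begin{itemize}
\item A \emph{short proof of the equilibrium theorem} that uses no outside result (Sections~\ref{sec:conv} and~\ref{sec:eq}).
\item As a supplement, a \emph{sharper rate of convergence} (Section~\ref{sec:rate} and the appendix), which shows that the quantitative guarantee of \cite{DF} need not be given up.
\end{itemize}

\section{Related Work}\label{sec:related}

The learning rule originates with Cigler and Faltings \cite{CF13}. For one resource, they bound a hitting time using a theorem of Rego, and a hitting probability by induction. They pass to several resources by alternating periods of contention and idleness, and to several contexts by a coupon-collector theorem of Gast. Danassis and Faltings \cite{DF} sharpen the hitting probability, insert it into this analysis, and deduce the equilibrium theorem by comparing the courteous payoff with the quota. That comparison is their idea, and we keep it. The analysis of the related matching heuristic in \cite{ALMA} follows the same route. Exact symmetric equilibria, with other strategies, are constructed in \cite{CF14}. We know of no other proof of the theorem of \cite{DF}.

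The two learning rules differ in one relevant respect. In \cite{CF13} the contexts evolve independently, and an agent may end up with no resource at all. In \cite{DF} a successful agent abstains for the rest of the period. This is what lets everyone be served, but it couples the contexts: an agent who wins an early slot abandons a later one. The convergence proof in \cite{DF} does not discuss this coupling. Our arguments treat the coupled rule directly.

Proving convergence by exhibiting a short path of positive probability is a standard method. It appears in the study of conventions \cite{Young}, and of protocols that learn collision-free schedules \cite{Fang,AFRA}. What we add is a measure of progress that makes it work in a few lines for the coupled rule. The appendix combines the alternation of contention and idleness from \cite{CF13} with a multiplicative drift argument in the sense of \cite{Doerr}.

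\section{Courtesy Under a Quota}

\subsection{The Repeated Allocation Game}

We use the model of \cite{DF}. There are $N$ agents and $R$ resources. At each time-step an agent either yields ($Y$) or accesses one resource $r$ ($A_r$). Yielding pays $0$. Accessing a resource alone is a \emph{success} and pays $1$. Accessing it together with others is a \emph{collision} and pays $\zeta<0$. A resource that nobody accesses is \emph{free}. Payoffs are discounted by $\delta\in(0,1)$ per step.

All agents observe a context that cycles through $1,\dots,K$, where $K=\lceil N/R\rceil$. One cycle is an \emph{episode}.

\subsection{The Courteous Convention}\label{sec:rule}

Fix a back-off probability $p\in(0,1)$. Agent $n$ keeps a table with an entry $g_n(k)\in\{Y,A_1,\dots,A_R\}$ for each context $k$. Initially the entries are independent and uniform. Call an agent \emph{waiting} if she has not yet succeeded in the current episode. At context $k$, the courteous strategy $\sigma^p$ \cite[Alg.~1]{DF} prescribes the following, with all random choices independent.
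\begin{itemize}
\item If $g_n(k)=A_r$ and $n$ is waiting, she accesses $r$. After a collision she \emph{backs off}, setting $g_n(k)\leftarrow Y$, with probability $p$. Otherwise she keeps the entry.
\item If $g_n(k)=A_r$ and $n$ is not waiting, she does nothing.
\item If $g_n(k)=Y$, she yields and monitors a uniformly random resource $r$. If it is free, she sets $g_n(k)\leftarrow A_r$.
\end{itemize}
We say that $n$ \emph{claims} $r$ at context $k$ if $g_n(k)=A_r$. Note that claims are acquired only on free resources, and are dropped only after collisions.\footnote{The condition $p<1$, also assumed in the convergence proof of \cite{DF}, is necessary. If $p=1$, $N=2$ and $R=1$, two agents with equal tables act identically forever and never succeed.}

\subsection{The Quota}

A monitoring authority ensures that \emph{no agent is paid for more than one success per episode}. This is the property used in \cite[Eq.~(5)]{DF}, and it does not matter how it is enforced. The authority leaves alone any episode in which everyone respects the quota, as courteous agents do. We take any sanction to end with its episode and to keep stage payoffs at least $\zeta$. (With harsher sanctions, our proof applies unchanged to every history at which none is pending.)

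\subsection{Convergence}\label{sec:conv}

The \emph{frontier} of an episode is the first context with fewer than $R$ successes, or $K$ if there is none. The \emph{score} of the episode is the number of successes up to and including the frontier. The score is at most $N$, and we call the episode \emph{settled} if it equals $N$.

In a settled episode every agent succeeds once and nobody collides. Indeed, before the frontier every resource carries a success, at the frontier every waiting agent succeeds, and afterwards nobody is waiting. Let $\tau$ be the number of unsettled episodes.

\begin{theorem}\label{th:conv}
Suppose that all agents follow $\sigma^p$ from the start of an episode, with arbitrary tables. Then the score never decreases, and
\[
\E[\tau]\le B:=3N/q^{3},\qquad\text{where } q=(1-p)p^N/R .
\]
\end{theorem}

\begin{proof}
Consider an episode with frontier $k$. The contexts before $k$ have no free resource and no collision, so their entries do not change, and they are replayed identically forever. Hence the same agents are waiting at context $k$ in all later episodes. An agent who succeeds at $k$ therefore succeeds there again, since she keeps her claim and nobody can acquire a new claim on her resource. So the score never decreases, and any further agent who succeeds at $k$ raises it.

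Suppose the score is below $N$. Since $KR\ge N$, some resource $r$ carries no success at context $k$, and some waiting agent $n$ does not succeed there. At context $k$, one of three cases holds.
\begin{enumerate}
\item \emph{Agent $n$ collides.} With probability at least $q$, she keeps her claim and all her rivals back off. In the next episode she succeeds.
\item \emph{Agent $n$ yields and $r$ is free.} With probability at least $q$, she monitors $r$ and so claims it. In the next episode she succeeds or Case~1 holds.
\item \emph{Agent $n$ yields and there is a collision on $r$.} With probability at least $q$, she monitors $r$, thus keeping the entry $Y$, and everyone on $r$ backs off. In the next episode Case~2 holds.
\end{enumerate}
Thus, whatever the past, the score rises within three episodes with probability at least $q^3$. It therefore spends at most $3/q^3$ episodes in expectation at each of the values $0,\dots,N-1$.
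\end{proof}

\subsection{Courtesy Is Rational}\label{sec:eq}

Fix an agent $n$ and a history of play, including the current tables. The history may contain deviations and may end in the middle of an episode. Suppose that from then on the other agents follow $\sigma^p$. Let $U^p$ be the expected discounted continuation payoff of $n$ if she follows $\sigma^p$ too. Let $U^*$ be her best-response payoff, that is, the supremum over all her strategies.

\begin{theorem}[{Danassis and Faltings \cite[Th.~3.3]{DF}}]\label{th:eq}
For every $\epsilon>0$ there is a $\delta_0\in(0,1)$ such that, for all $\delta\in[\delta_0,1)$, all agents and all histories,
\[
U^p>(1-\epsilon)\,U^* .
\]
\end{theorem}

\begin{proof}
Let $V=\sum_{i\ge0}\delta^{iK}=1/(1-\delta^K)$. Number the episodes $0,1,\dots$, starting with the current one. Every remaining step of episode $i$ lies between $(i-1)K$ and $(i+1)K$ steps ahead.

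By the quota, any strategy earns at most $1$ in episode $0$, and at most $\delta^{(i-1)K}$ in episode $i\ge1$. Hence $U^*\le V+1$.

Under courtesy, a settled episode $i\ge1$ earns at least $\delta^{(i+1)K}$. Summed over all $i\ge0$, these amounts give $V-1$. Any other episode earns at least $-K|\zeta|$, and so falls short of its amount by at most $1+K|\zeta|$. By Theorem~\ref{th:conv}, applied from episode~$1$, the expected number of such episodes is at most $1+B$. With $C=2+(1+B)(1+K|\zeta|)$, we obtain
\begin{equation}\label{eq:sandwich}
V+1-C\;\le\;U^p\;\le\;U^*\;\le\;V+1 .
\end{equation}
The constant $C$ depends on neither $\delta$, the agent, nor the history, while $V$ increases to infinity as $\delta\to1$. Choose $\delta_0$ so that $V\ge C+C/\epsilon$ for $\delta\ge\delta_0$. Then $U^*-U^p\le C<\epsilon\,U^*$.
\end{proof}

This completes the proof of the equilibrium theorem. Inequality~\eqref{eq:sandwich} says slightly more: the total gain from deviating is at most $C$, however patient the agents are. Its outer bounds hold even if the deviator sees all the tables. By averaging, they also hold under any belief of an agent who sees only her own history. Finally, since $1-\delta^K\le K(1-\delta)$, one may take
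\begin{equation}\label{eq:delta}
\delta_0=1-\frac{\epsilon}{(1+\epsilon)KC}.
\end{equation}

\subsection{Rate of Convergence and Indifference Period}\label{sec:rate}

The constant $B$ is exponential in $N$. This is harmless for Theorem~\ref{th:eq}, but the agents in fact settle much sooner. By Theorem~\ref{th:conv}, the unsettled episodes come first, so the convergence time is $K\tau$ steps. Let $N\ge2$, and put
\[
\theta=\frac{1-p}{4},\qquad L=2\left\lceil\frac Rp\right\rceil+\left\lceil\frac{\ln 2N}{p}\right\rceil .
\]

\begin{theorem}\label{th:rate}
Suppose that all agents follow $\sigma^p$.
\begin{enumerate}
\item[(a)] From the random initial tables, $\Pr[\tau>mL]\le N^3(1-\theta/2)^m$ for every integer $m\ge0$, and the expected number of steps until convergence is
\begin{equation}\label{eq:rate}
\mathcal O\!\left(\frac{K\log N\,(\log N+R)}{p(1-p)}\right).
\end{equation}
\item[(b)] From arbitrary tables, $\E[\tau]\le RK^2L/\theta$.
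\end{enumerate}
\end{theorem}

The proof is in the appendix. Part~(b) can replace $B$ in the definition of $C$, which makes $1/(1-\delta_0)$ in \eqref{eq:delta} polynomial in $N$ and $R$. Part~(a) covers agents who do not discount during an initial indifference period, and strengthens \cite[Th.~3.4]{DF}.

\begin{corollary}
Fix $p$ and $c>0$. As $N\to\infty$, the probability that convergence from the random initial tables takes more than $cRNK$ steps is $\exp(-\Omega(N/\log N))$, uniformly in $R$.
\end{corollary}

\begin{proof}
Apply part~(a) with $m=\lfloor cRN/L\rfloor$, and use $L=\mathcal O(R\log N)$.
\end{proof}

\section{Comparison}

Table~\ref{tab} lists what each proof of the equilibrium theorem uses. The saving comes from the frontier. Everything before it is frozen, and nothing after it can influence it, so it suffices to follow one agent and one resource.

\begin{table}[ht]
\centering
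\caption{Ingredients of the two proofs of Theorem~\ref{th:eq}.}\label{tab}
\small
\begin{tabular}{lll}
\toprule
Step & Original proof \cite{DF,CF13} & This paper\\
\midrule
One resource & Rego's theorem; induction on hitting probabilities & Three cases\\
Several resources & Periods of contention and idleness & The same cases\\
Several contexts & Gast's theorem on independent chains & The score\\
Payoffs & Quota; Jensen's inequality; limit of a ratio & Quota; additive bound\\
\bottomrule
\end{tabular}
\end{table}

As for speed, \cite[Th.~3.1]{DF} states the bound $\mathcal O(N(\log K+1)(\log N+R))$ for fixed $p$. Bound~\eqref{eq:rate} implies it. If $R\le N$, then $K\log N\le KR(\log K+1)\le2N(\log K+1)$, and if $R>N$, then $K\log N=\log N\le N$. In the regime $R=K=\sqrt N$ used in the tables of \cite{DF}, the bound improves from $\mathcal O(N^{3/2}\log N)$ to $\mathcal O(N\log N)$. Since $\log N+R\le R(\log K+2)$, bound~\eqref{eq:rate} also implies the version with explicit dependence on $p$ \cite[Eq.~(3)]{DF}.

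\section{Conclusion}

We gave a short proof that courtesy under a quota is an approximate subgame-perfect equilibrium. Successes up to the frontier are permanent, and until everyone is served, one more can occur within three episodes. Learning therefore has a bounded expected cost after any history, and patient agents can neglect that cost. The argument uses the back-off probability only to give three events a positive probability, so it may be of use for other conventions that rely on a quota.

\appendix
\section{Appendix}

\subsection{Proof of Theorem~\ref{th:rate}}

Theorem~\ref{th:eq} does not depend on this appendix. To obtain a rate, we follow all contexts at once. Number the episodes $0,1,\dots$. Let $W_k(i)$ be the set of agents waiting at the start of context $k$ in episode $i$, and let $W_{K+1}(i)$ be those still waiting when the episode ends. Write $w_k(i)=|W_k(i)|$.

The play at contexts $1,\dots,k-1$, in all episodes, depends only on the initial entries and random choices belonging to those contexts. We may therefore \emph{fix the earlier contexts}, that is, condition on all this randomness. The sets $W_k(0),W_k(1),\dots$ then become deterministic, while the randomness of context $k$ keeps its law.

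\begin{lemma}\label{lm:mono}
$W_k(i+1)\subseteq W_k(i)$ for all $i\ge0$ and $1\le k\le K+1$.
\end{lemma}

\begin{proof}
We use induction on $k$; the case $k=1$ is trivial. Assume the claim for $k$, and let $n\notin W_{k+1}(i)$. If $n\notin W_k(i+1)$, then $n\notin W_{k+1}(i+1)$. Otherwise $n\in W_k(i)$, so she succeeded at context $k$ in episode $i$. She remains the only member of $W_k(i)\supseteq W_k(i+1)$ who claims that resource, and succeeds again.
\end{proof}

\begin{definition}
A \emph{slot} is a pair $(k,r)$ of a context and a resource. It is \emph{open} in episode $i$ if it carries no success and $W_{k+1}(i)\neq\emptyset$. It is \emph{deserted} in episode $i+1$ if, at the start of that episode, it is claimed by some member of $W_k(i)$ but by no member of $W_k(i+1)$. It is \emph{relieved} in an episode if it is deserted or not open. Let $h_k(i)$ and $d_k(i)$ count the open and the deserted slots of context $k$ in episode $i$.
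\end{definition}

\begin{lemma}\label{lm:slot}
For any initial tables, and all $k$ and $i$,
\begin{equation}\label{eq:slot}
\E[h_k(i+L)]\le(1-\theta)\,\E[h_k(i)]+\sum_{j=i+1}^{i+L}\E[d_k(j)] .
\end{equation}
\end{lemma}

\begin{proof}
By Lemma~\ref{lm:mono}, an empty $W_{k+1}$ stays empty, and a success is repeated unless the slot is deserted. So a slot that is open in episode $i+L$ was either deserted in one of the episodes $i+1,\dots,i+L$, or was open in episode $i$ and relieved in none of them. It remains to show that a slot $(k,r)$ open in episode $i$ is relieved in one of them with probability at least $\theta$. Fix the earlier contexts and the play before episode $i$.

\emph{Idleness.} Suppose the slot is free in episode $j$. If $W_k(j+1)\cap W_{k+1}(j)$ is empty, so is its subset $W_{k+1}(j+1)$, and the slot is relieved in episode $j+1$. Otherwise take an agent in this intersection. At context $k$ of episode $j$ she yields or collides. If she yields, then with probability $1/R$ she monitors $r$, and accesses it in episode $j+1$. If she collides, then with probability $p/R$ she backs off and monitors $r$ in episode $j+1$, claiming it unless someone accesses it then. In all cases, with probability at least $p/R$ the slot is accessed or relieved in episode $j+1$ or $j+2$.

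Repeat this $\lceil R/p\rceil$ times, noting that a lone access relieves the slot. With probability at least $1-1/e>1/2$, the slot is relieved or has a collision in one of the episodes $i,\dots,i+2\lceil R/p\rceil$.

\emph{Contention.} Nobody acquires a claim on the slot during a run of collisions. The run therefore continues for $b=\lceil\ln(2N)/p\rceil$ further episodes with probability at most $N(1-p)^b\le1/2$. A collision of $x$ agents ends the run without relief in the next episode only if all of them back off, which has probability $p^x$. It ends the run with relief if exactly one keeps her claim, which has probability at least $(1-p)p^{x-1}$. So, given that the run ends at a particular collision, relief follows with probability at least $1-p$.

Together, the slot is relieved within $L$ episodes with probability at least $\frac12\cdot\frac12\cdot(1-p)=\theta$.
\end{proof}

\begin{lemma}\label{lm:desert}
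Always $d_k(i+1)\le w_k(i)-w_k(i+1)$. From the random initial tables, and for $k<K$,
\[
(K-k)\,\E[d_k(i+1)]\le\E[w_k(i)-w_k(i+1)] .
\]
\end{lemma}

\begin{proof}
At the start of episode $i+1$, let each slot of context $k$ that has claimants in $W_k(i)$ divide one unit equally among them. Each agent's share is at most $1$, and the shares total at most $R$. A deserted slot gives its whole unit to members of $W_k(i)\setminus W_k(i+1)$. So $d_k(i+1)$ is at most the sum of their shares, which proves the first claim.

Now fix the earlier contexts. By Lemma~\ref{lm:mono}, all members of $W_k(i)$ have been waiting at context $k$ in every episode so far. Their initial entries and random choices at that context are i.i.d., so by symmetry their expected shares are equal. Each is at most $R/w_k(i)<1/(K-k)$, because $w_k(i)\ge N-(k-1)R>(K-k)R$. Summing over the fixed set $W_k(i)\setminus W_k(i+1)$ proves the second claim.
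\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:rate}]
For $k<K$ we have $kR<N$, so every slot of context $k$ without a success is open. Thus $w_k=N-(k-1)R+\sum_{l<k}h_l$ for $k\le K$, and $\sum_{k=1}^K w_k$ differs by a constant from
\[
\Phi=\sum_{k<K}(K-k)\,h_k .
\]
An unsettled episode has an open slot at its frontier. Moreover, $\tau>mL$ exactly when episode $mL$ is unsettled.

(a) Multiply \eqref{eq:slot} by $\max(K-k,1)$, sum over $k$, and apply Lemma~\ref{lm:desert}. The desertion terms telescope. With $\Psi=\Phi+h_K$, we get
\[
\E[\Psi(i+L)]\le(1-\theta)\,\E[\Psi(i)]+\E[\Phi(i)]-\E[\Phi(i+L)] .
\]
Let $Z=\Psi+\Phi$. Since $\Psi\ge Z/2$, this gives
\[
\E[Z(i+L)]\le(1-\theta/2)\,\E[Z(i)] .
\]
We always have $Z\le RK^2$. In an unsettled episode $Z\ge R/N$: if $R\le N$ this follows from $Z\ge1$, and if $R>N$ then $K=1$ and $Z\ge R-N+1\ge R/N$. Markov's inequality and $K\le N$ give the tail bound. Consequently
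\[
\E[\tau]\le L\sum_{m\ge0}\min\bigl(1,N^3e^{-\theta m/2}\bigr)\le L\Bigl(1+\frac2\theta\,(1+3\ln N)\Bigr),
\]
and multiplying by $K$ yields \eqref{eq:rate}.

(b) Let $H=\sum_k h_k$. Sum \eqref{eq:slot} over $k$ without weights, using only the first claim of Lemma~\ref{lm:desert}:
\[
\theta\,\E[H(i)]\le\E[(H+\Phi)(i)]-\E[(H+\Phi)(i+L)] .
\]
Since $0\le H+\Phi\le RK^2$, summing over $i=0,L,2L,\dots$ gives $\E[\tau]\le L\sum_{m\ge0}\E[H(mL)]\le RK^2L/\theta$.
\end{proof}

\begin{thebibliography}{9}

\bibitem{CF13}
L.~Cigler and B.~Faltings.
Decentralized anti-coordination through multi-agent learning.
\emph{Journal of Artificial Intelligence Research} 47, 2013. arXiv:1402.0583.

\bibitem{CF14}
L.~Cigler and B.~Faltings.
Symmetric subgame-perfect equilibria in resource allocation.
\emph{Journal of Artificial Intelligence Research} 49, 2014.

\bibitem{DF}
P.~Danassis and B.~Faltings.
Courtesy as a means to coordinate.
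In \emph{Proc.\ AAMAS}, 2019. arXiv:1801.07140.

\bibitem{ALMA}
P.~Danassis, A.~Filos-Ratsikas, and B.~Faltings.
Anytime heuristic for weighted matching through altruism-inspired behavior.
In \emph{Proc.\ IJCAI}, 2019. arXiv:1902.09359.

\bibitem{Doerr}
B.~Doerr, D.~Johannsen, and C.~Winzen.
Multiplicative drift analysis.
\emph{Algorithmica} 64, 2012.

\bibitem{Fang}
M.~Fang, D.~Malone, K.~R. Duffy, and D.~J. Leith.
Decentralised learning MACs for collision-free access in WLANs.
\emph{Wireless Networks} 19, 2013. arXiv:1009.4386.

\bibitem{AFRA}
J.~Tan and F.~Liu.
AFRA: Age-threshold frame-based random access for timely communication in multi-agent systems.
arXiv:2610.32785, 2026.

\bibitem{Young}
H.~P. Young.
The evolution of conventions.
\emph{Econometrica} 61, 1993.

\end{thebibliography}

\end{document}
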